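# The Price of an Unknown Action Embedding: Minimax Rates for Non-Linear Reinforcement Learning in Large Action Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal and Zhang (2022a) showed that reinforcement learning with arbitrarily many actions is sample-efficient when the Bellman rank of each context is at most $d_1$ and the Bellman errors at each state are linear in $d_2$ action features. They find an $\epsilon$-optimal policy at rate $\epsilon^{-2}$ when the features are known and at rate $\epsilon^{-4}$ when they are not. We show that ignorance of the features has a statistical cost, and we determine it. For a class of $N$ value functions and a fixed horizon, the minimax sample complexity is $\tilde\Theta(d_1^2d_2\ln N/\epsilon^3)$. This exceeds the rate with known features by a factor $d_1/\epsilon$. The minimax regret grows as $T^{3/4}$. The lower bounds hold at horizon four and are built from a Reed–Solomon code. The upper bounds are attained by an optimistic algorithm that replays pairs of its earlier policies.

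## 1 Introduction

Most guarantees for Reinforcement Learning (RL) with non-linear function approximation rely on trying every action at the states the agent has reached. Agarwal and Zhang (2022a) removed this requirement for contextual Markov Decision Processes (MDPs). They assume a small Bellman rank in each context, and that Bellman errors at each state are linear in a few action features. If these features are given, experimental design replaces uniform exploration and yields the usual $\epsilon^{-2}$ rate. Otherwise, their algorithm explores with a second posterior sample and has rate $\epsilon^{-4}$.

They trace this loss to one inequality in the proof, and propose sharpening the analysis. There is reason to hope that the whole gap is an artifact, since unknown features cost nothing in the rate for contextual bandits (Zhang, 2022). We ask instead about the problem itself:

> *How many episodes does it cost, for the best possible learner, not to know the embedding?*

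| Features | Episodes | Type | Source |
|---|---|---|---|
| Known | $d_1d_2\ln^2N/\epsilon^2$ | upper bound | Agarwal and Zhang (2022a) |
| Unknown | $d_1^2d_2\ln^2N/\epsilon^4$ | upper bound | Agarwal and Zhang (2022a) |
| Unknown | $d_1^2d_2\ln N/\epsilon^3$ | lower bound | Theorem 1 |
| Unknown | $d_1^2d_2\ln N/\epsilon^3$ | upper bound | Theorem 2 |

*Table 1: Sample complexity, omitting the horizon and other logarithmic factors.*

**Our Contributions.**

1. We prove that every learner needs $\tilde\Omega(d_1^2d_2\ln N/\epsilon^3)$ episodes. The cubic rate appears already with $d_1=1$, $d_2=10$ and horizon four.
2. We give an algorithm that matches this bound in $d_1$, $d_2$, $\ln N$ and $\epsilon$ simultaneously. Thus the factor $d_1^2d_2$ found by Agarwal and Zhang is optimal, and the correct exponent lies strictly between their two.
3. We prove that the minimax regret grows as $T^{3/4}$, so exploring first and then committing is optimal in $T$.

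Appendix A discusses related work and the origins of the techniques.

## 2 Setting

An episode starts at a context $x^1\sim\mathcal D$. At step $h\in[H]$ the agent sees $x^h$, plays $a^h$, receives $r^h\ge0$ and moves to $x^{h+1}$. Every state records its step and its context, and $\sum_h r^h\le1$.

The learner is given a class $\mathcal F$ of at most $N$ functions from state-action pairs to $[0,1]$. We write $f^h$ for the restriction of $f$ to step $h$, and $f(x)=\max_af(x,a)$, with $f(x^{H+1})=0$. The greedy policy $\pi_f$ breaks ties by a fixed order on actions. The Bellman backup and the Bellman error are
$$\mathcal T^hf(x,a)=\mathbb E[r^h+f(x^{h+1})\mid x^h=x,a^h=a],\qquad \mathcal E^h(f,x,a)=f(x,a)-\mathcal T^hf(x,a).$$

**Assumption 1 (Realizability).** The optimal value function $Q_\star$ belongs to $\mathcal F$.

**Assumption 2 (Completeness).** For each $f\in\mathcal F$ and $h\in[H]$, some $g\in\mathcal F$ satisfies $g^h=\mathcal T^hf$.

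Assumption 2 implies $|\mathcal E^h|\le1$. Let $V(\pi)$ be the expected return of $\pi$, and let $\mathrm{Sub}(\pi)=\max_{\pi'}V(\pi')-V(\pi)$. A learner plays $T$ episodes and returns a policy $\hat\pi$. Its *regret* is the sum of $\mathrm{Sub}$ over the policies it actually executes.

## 3 Structural Conditions

We use the finite-dimensional form of the two conditions of Agarwal and Zhang (2022a), with dimensions counted per step.

**Assumption 3 (Bellman rank in each context).** For all $h$ and $x^1$, the matrix indexed by $f,f'\in\mathcal F$ with entries $\mathbb E_{x^h\sim\pi_{f'}\mid x^1}\,\mathcal E^h(f,x^h,\pi_f(x^h))$ has rank at most $d_1$.

**Assumption 4 (Linear embedding).** There are maps $w^h,\phi^h$ into $\mathbb R^{d_2}$ such that $\mathcal E^h(f,x,a)=\langle w^h(f,x),\phi^h(x,a)\rangle$ for all $f,h,x,a$.

Neither factorization is given to the learner.

**The form of completeness.** As in their Assumption 2, the function $g$ may depend on $h$. This matters for our question. Suppose one $g=\mathcal Tf\in\mathcal F$ served all steps, as it does when $\mathcal F$ is a product over steps. Then $f-Q_\star=\sum_{k<H}(\mathcal T^{\circ k}f-\mathcal T^{\circ(k+1)}f)$ would be a sum of Bellman errors. The differences $f(x,\cdot)-f'(x,\cdot)$ would therefore span a valid embedding, and the features would be known. Our lower bounds do not apply in that case.

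Their analysis uses a $g$ that fits all steps at once. Under Assumption 2 such a $g$ exists in the product of the step classes, though perhaps not in $\mathcal F$. Our proofs use none of their bounds.

One can also weaken Assumption 2 by letting $g$ range over a separate class of $N$ functions with values in $[0,1]$, as in Jin et al. (2021). All our results hold under that convention too, with the same proofs.

## 4 The Optimism with Paired Replay algorithm

**Algorithm 1 (OPR).** The inputs are $\mathcal F$, $n\ge2$ and $\delta\in(0,1)$. Set $\Gamma=\ln(4HN^2/\delta)$ and $S^1=\dots=S^H=\emptyset$.

1. Run $n$ arbitrary episodes. Let $\hat v(f)$ be the average of $f(x^1)$ over their contexts.
2. For $t=1,\dots,n$:
   - Let $L^h(g,f)=\sum_{(x,a,r,x')\in S^h}(g(x,a)-r-f(x'))^2$, and
   $$\mathcal F_t=\Big\{f\in\mathcal F:\ L^h(f,f)\le\min_{g\in\mathcal F}L^h(g,f)+4\Gamma\ \text{ for all }h\Big\}.$$
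   - Let $f_t$ maximize $\hat v$ over $\mathcal F_t$ (over $\mathcal F$ if $\mathcal F_t$ is empty), and put $\pi_t=\pi_{f_t}$.
   - For each $h$, run two episodes, each with a fresh uniform $s\in[t]$. The first follows $\pi_t$ before step $h$ and $\pi_s$ afterwards. The second follows $\pi_s$ before step $h$ and $\pi_t$ afterwards. Add both step-$h$ transitions to $S^h$.
3. Return $\pi_t$ for a uniform $t\in[n]$.

The confidence sets are those of GOLF (Jin et al., 2021). Using one policy to reach a state and another to act there is the idea of Agarwal and Zhang. We draw the two policies from the algorithm's own history, so that every ordered pair of earlier policies has weight at least $1/n$ in the data.

## 5 Main Results

Below, $c$ and $C$ denote positive universal constants.

**Theorem 1 (Lower bounds).** Let $d_1\ge1$ and $d_2\ge10$ be integers. Suppose $0<\epsilon\le c/\max(d_1,d_2)$ and $\Lambda:=\ln N/\ln^2(1/\epsilon)\ge C$. For every learner:

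(a) If $T\le c\,d_1^2d_2\Lambda/\epsilon^3$, there is a problem with $H=4$ satisfying Assumptions 1–4 on which $\mathbb E\,\mathrm{Sub}(\hat\pi)\ge\epsilon$.

(b) If $T\le c\,d_1^2\Lambda/\epsilon^4$, there is such a problem on which the expected regret is at least $\epsilon T$.

**Theorem 2 (Upper bound).** Under Assumptions 1–4, OPR uses $(2H+1)n$ episodes, and with probability at least $1-\delta$,
$$\frac1n\sum_{t=1}^n\mathrm{Sub}(\pi_t)\le55H\ln n\,\Big(\frac{d_1^2d_2\Gamma}{n}\Big)^{1/3}.$$
Hence $\tilde O(H^4d_1^2d_2\ln N/\epsilon^3)$ episodes suffice for $\mathbb E\,\mathrm{Sub}(\hat\pi)\le\epsilon$.

**Corollary 3 (Minimax rates).** Fix $H\ge4$ and $d_2\ge10$. In the range of Theorem 1, the minimax sample complexity is $\tilde\Theta(d_1^2d_2\ln N/\epsilon^3)$. If $\ln N\ge C\ln^2T$ and $T\ge Cd_1^2\max(d_1,d_2)^4\ln N$, the minimax regret lies between
$$\tilde\Omega\big((d_1^2\ln N)^{1/4}T^{3/4}\big)\quad\text{and}\quad\tilde O\big((d_1^2d_2\ln N)^{1/4}T^{3/4}\big).$$

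*Proof.* Padding with idle steps extends Theorem 1 to $H\ge4$, which gives the first claim. For the regret lower bound, use part (b) with $\epsilon^4=c\,d_1^2\ln N/(T\ln^2T)$. For the upper bound, run OPR for about $(d_1^2d_2\ln N)^{1/4}T^{3/4}$ episodes and then execute its output. ∎

For comparison, we record the rate with known features under exactly our assumptions. It is essentially the result of Agarwal and Zhang (2022a, Section 6).

**Proposition 4 (Known features).** If the maps $\phi^h$ are given, then $\tilde O(H^3d_1d_2\ln N/\epsilon^2)$ episodes suffice.

## 6 Hard Instances for Unknown Linear Embedding Features

The instances contain many candidate value functions, each promising a return of about $1/2$. One is true, and each of the others falls short on a fraction of order $\rho$ of the episodes. To keep the Bellman rank small, false candidates fail in groups. A well-chosen action can then test a fraction $1/(mq)$ of the candidates at once. However, such an action exists only at a fraction of order $\rho$ of the states, where a guess finds it with probability about $1/q$. The search therefore takes about $mq^2/\rho$ episodes. We will take $\rho\approx\epsilon$, $q\approx d_1/\epsilon$ and $m\approx d_2$.

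**Parameters.** Fix positive integers $d,m$ and a prime $q$, and put $\rho=d/(4q)$. We assume that $\rho$ is below a small universal constant and that $d,m\le1/\rho$. In particular $q\le\rho^{-2}$. Set
$$D=\lceil64\ln(1/\rho)\rceil,\qquad K=\lceil D/(16\rho)\rceil,\qquad R=\lceil\rho^{-14}\rceil.$$

**Candidates and blocks.** A *candidate* $i$ consists of a color $k\in[m]$ and a polynomial $i(\cdot)$ of degree at most two over $\mathbb F_q$. The set $\mathcal I$ of candidates has size $mq^3\le\rho^{-7}$. For $\omega,b\in\mathbb F_q$, the *block* $B(k,\omega,b)$ is the set of candidates of color $k$ with $i(\omega)=b$. It contains a fraction $1/(mq)$ of $\mathcal I$. Fix distinct numbers $\iota_i\in[0,1]$ for $i\in\mathcal I$, and an order on $\mathbb F_q$.

**Hidden parameters.** A *slot* is a triple $e=(k,\omega,l)\in[m]\times\mathbb F_q\times[D]$. The parameter $\theta$ gives each slot a value $b_e\in\mathbb F_q$ and a *tag* $\tau_e\in[K]$. Write $B_e=B(k,\omega,b_e)$ and
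$$\deg(i)=\#\{e:i\in B_e\},\qquad\deg(i,\tau)=\#\{e:i\in B_e,\ \tau_e=\tau\}.$$
Call $\theta$ *regular* if $D/2\le\deg(i)\le2D$ and $\deg(i,\tau)\le8$ for all $i,\tau$. For uniform $\theta$, these counts are binomial with means $D$ and $D/K$. Chernoff and union bounds give
$$\Pr(\theta\text{ is not regular})\le\rho^{-7}\big(2e^{-D/8}+K(D/K)^9\big)\le2\rho+16^8D\rho\le\tfrac1{20}.\tag{1}$$

An instance is specified by a regular $\theta$, a true candidate $i_\star\in\mathcal I$, a secret $w_\star\in[R]$, and hidden data $\xi_z$ for each context $z\in[R]$. The context distribution is uniform.

**Context data.** Given $\theta$, the $\xi_z$ are drawn independently as follows, and are then fixed forever.

- Draw independent uniform signs $u_i\in\{\pm1\}$ for $i\in\mathcal I$.
- For $p\in[d]$ and $k\in[m]$, draw an independent uniform slot $e_{p,k}$ of color $k$. Put $S_p=\bigcup_kB_{e_{p,k}}$.
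- If a candidate $j$ lies in $S_p$ for exactly one $p$, toss an independent coin to decide whether $j$ is *active*. Choose its bias so that $j$ is active with overall probability exactly $\rho$. All other candidates are inactive.

The last step is possible. Indeed, $j$ lies in exactly one $S_p$ with probability $d\alpha(1-\alpha)^{d-1}$, where $\alpha=\deg(j)/(qD)\in[\frac1{2q},\frac2q]$. This is at least $\frac d{2q}(1-8\rho)\ge\rho$.

**States at step 2.** Every step after the first has a terminal state for each context, from which no reward is earned. The other step-2 states are the tuples $x=(z,j,y,\sigma)$, with $j\in\mathcal I$ and $\sigma\in\{\pm1\}^{\mathcal I}$.

Let $k$ be the color of $j$. The label $y$ defines a list of disjoint subsets of $\mathcal I\setminus\{j\}$, called *cells*. The learner knows the cells, but which of them are *live* depends on $\theta$. There are three kinds of label.

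- *Toll.* The only cell is $\mathcal I\setminus\{j\}$. It is never live.
- *Local*, $y=(\tau,\beta)\in[K]\times\{1,2\}$. For each $\omega\in\mathbb F_q$, cell $\omega$ contains those $i\ne j$ of color $k$ for which $\omega$ is the $\beta$-th distinct root of $i(\cdot)-j(\cdot)$. It is live if $(b_e,\tau_e)=(j(\omega),\tau)$ for some slot $e=(k,\omega,l)$.
- *Remote*, where $y$ lists one slot of each color other than $k$. Each listed slot $e=(k',\omega,l)$ contributes the $q$ cells $B(k',\omega,b)$, $b\in\mathbb F_q$. Among these, only $B_e$ is live.

**Dynamics.** We list the actions of each state in tie-breaking order. Repeating the last action gives a common action set and changes no rank.

*Step 1.* The actions are the candidates $j$ and `quit`. Quitting terminates with reward zero. Action $j$ pays $1/4$ with probability $\cos(\iota_{i_\star}-\iota_j)/R$, and zero otherwise. It leads to $(z,j,y,\sigma)$, drawn as follows.

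- Suppose $j$ is active, with $j\in S_p$, and let $e=e_{p,k}=(k,\omega,l)$. Then $y$ is uniform on four labels: toll, $(\tau_e,1)$, $(\tau_e,2)$ and $(e_{p,k'})_{k'\ne k}$. The *planted* cells are cell $\omega$ for the two local labels, and all live cells for the remote label. Set $\sigma_i=u_iu_j$ for $i$ in a planted cell. All other signs are independent and uniform.
- Suppose $j$ is inactive. Then $y=(\tau,\beta)$ with $\tau\sim\nu_j$, while $\beta$ and $\sigma$ are independent and uniform. Here
$$(1-\rho)\,\nu_j(\tau)=\frac{1-\rho/2}K-\frac\rho2\cdot\frac{\deg(j,\tau)}{\deg(j)}.\tag{2}$$

The right side of (2) sums to $1-\rho$. It is nonnegative, since the subtracted term is at most $8\rho/D$ and $K\le D/(15\rho)$.

*Step 2.* The actions are the cells, then the *keys* $w\in[R]$, then `stop`. Define $r_i(x)=1/4$ if $x$ is a toll state with $j\ne i$, and $r_i(x)=1/2$ otherwise. Stopping terminates with reward $r_{i_\star}(x)$. Any other action $a$ pays zero and leads to the state $(x,a,v)$, where $v\in\{0,\frac14,\frac12,\frac34\}^{\mathcal I}$ is
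$$v_i=\begin{cases}\mathbf 1\{i\in U\}\big(\frac12-\frac{\sigma_i}4\mathbf 1\{U\text{ is live},\ i\ne i_\star\}\big)&\text{if $a$ is a cell }U,\\[2pt] \frac34\mathbf 1\{w=w_\star,\ i\ne i_\star\}&\text{if $a$ is a key }w.\end{cases}$$

*Steps 3 and 4.* At $(x,a,v)$, the action $w'\in[R]$ pays zero and leads to $(x,a,v,w')$. That state has a single action, which pays $v_{i_\star}\mathbf 1\{w'=w_\star\}$.

The total reward is at most one. The state space contains all tuples of these forms, so it is the same for all instances.

**The function class.** All functions vanish at terminal states. For $(i,w)\in\mathcal I\times[R]$, define $f=f_{i,w}$ by
$$f(z,j)=\frac12+\frac{\cos(\iota_i-\iota_j)}{4R},\qquad f(z,\mathtt{quit})=0,$$
$$f(x,U)=\tfrac12\mathbf 1\{i\in U\},\qquad f(x,\text{key})=0,\qquad f(x,\mathtt{stop})=r_i(x),$$
$$f\big((x,a,v),w'\big)=f\big((x,a,v,w')\big)=v_i\mathbf 1\{w'=w\}.$$
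The cosine serves only to make $i$ the greedy first action. Let $\tilde f_{i,w}$ be $f_{i,w}$ with $1/4$ added at every pair $(z,j)$.

For $i,i'\in\mathcal I$, $w\in[R]$ and regular $\theta'$, define a *helper* $g$ by $g(z,j)=0$, $g(z,\mathtt{quit})=1$ and
$$g(x,U)=\mathbf 1\{i\in U\}\big(\tfrac12-\tfrac{\sigma_i}4\mathbf 1\{U\text{ is live under }\theta'\}\big),$$
$$g(x,w')=\tfrac34\mathbf 1\{w'=w\},\qquad g(x,\mathtt{stop})=r_{i'}(x).$$
At the states $(x,a,v)$ and $(x,a,v,w')$, the helper equals $g(x,a)$ for every action.

Let $\mathcal F_0$ consist of all $f_{i,w}$, all $\tilde f_{i,w}$ and all helpers. The helpers supply the backups needed for completeness. The keys make the maximum of each helper at step 2 constant, so that its own backup does not depend on $\xi_z$.

## 7 Proofs of Theorems 1 and 2

The lower bound rests on two propositions, proved in Appendices B and C.

**Proposition 5 (Structure).** We have $\ln|\mathcal F_0|=O(\ln^2(1/\rho))$. With the class $\mathcal F_0$, every instance satisfies Assumptions 1–4 with Bellman rank $d$ and embedding dimension $\max(10,m+1)$.

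A *random instance* is drawn as follows. Take $\theta,i_\star,w_\star$ independent and uniform. Replace $\theta$ by a fixed regular parameter if it is not regular, and then draw the $\xi_z$. Put $c_1=10^{-3}$.

**Proposition 6 (Search).** For every learner on a random instance:

(a) If $T\le c_1mq^2/\rho$, then $\mathbb E\,\mathrm{Sub}(\hat\pi)\ge\rho/64$.

(b) If $m=1$ and $T\le c_1q^2/\rho^2$, the expected regret is at least $\rho T/64$.

**Proof of Theorem 1.** Take $d=d_1$, with $m=d_2-1$ for (a) and $m=1$ for (b). Bertrand's postulate gives a prime $q$ with $128\epsilon\le\rho\le256\epsilon$. For small $c$, the standing conditions on $\rho$ hold.

Let $M=\lfloor\ln N/\ln|\mathcal F_0|\rfloor$, so that $M=\Omega(\Lambda)$ and $M\ge1$. Combine $M$ independent random instances by letting the context name a uniformly random copy. Use the class $\mathcal F_0^M$, which chooses one function for each copy. Assumptions 1 and 2 hold copy by copy. Assumptions 3 and 4 concern a single context or state, so the ranks are unchanged.

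Let $T_\mu\sim\mathrm{Bin}(T,1/M)$ count the episodes in copy $\mu$. Condition on the sequence of copies and on the other instances. The learner then becomes a learner for copy $\mu$ with $T_\mu$ episodes, and Proposition 6 applies.

For (a), let $n_a=c_1mq^2/\rho=\Theta(d_1^2d_2/\epsilon^3)$. For small $c$ we have $T\le Mn_a/2$, so Markov's inequality gives $\Pr(T_\mu\le n_a)\ge1/2$. Averaging over copies yields $\mathbb E\,\mathrm{Sub}(\hat\pi)\ge\rho/128\ge\epsilon$.

For (b), let $n_b=\lfloor c_1q^2/\rho^2\rfloor=\Theta(d_1^2/\epsilon^4)$. For small $c$ we have $T/M\le n_b$, and hence
$$\mathbb E\min(T_\mu,n_b)\ge\mathbb E\Big[T_\mu-\frac{T_\mu^2}{4n_b}\Big]\ge\frac T{2M}.$$
Regret is nondecreasing in the number of episodes, so summing over copies gives at least $\rho T/128\ge\epsilon T$.

In both parts, some fixed instance attains the average. ∎

The upper bound also rests on two propositions, proved in Appendix D.

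**Proposition 7 (Confidence sets).** For any data collection rule, the following holds with probability at least $1-\delta/4$. For all $t$, we have $Q_\star\in\mathcal F_t$, and every $f\in\mathcal F_t$ satisfies
$$\sum_{(x,a,r,x')\in S^h}\mathbb E\big[\mathcal E^h(f,x,a)^2\mid\text{earlier episodes}\big]\le18\Gamma\quad\text{for all }h.$$

**Proposition 8 (Cube-root decoupling).** Fix $h$ and $f_1,\dots,f_n\in\mathcal F$, with greedy policies $\pi_t$. Put $L=5\ln n$ and
$$J=\sum_{t=1}^n\ \sum_{s,s'<t}\mathbb E_{x^h\sim\pi_s}\,\mathcal E^h(f_t,x^h,\pi_{s'}(x^h))^2.$$
Then for every $\gamma\in(0,1]$,
$$\sum_{t=1}^n\mathbb E_{\pi_t}\,\mathcal E^h(f_t,x^h,a^h)\le\frac{3d_1L}\gamma+L\sqrt{2\gamma d_1d_2(J+4nd_2L)}.$$

**Proof of Theorem 2.** By Hoeffding's inequality, with probability at least $1-\delta/2$ every $\hat v(f)$ is within $\sqrt{\Gamma/(2n)}$ of $\mathbb Ef(x^1)$. We work on this event and that of Proposition 7.

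Telescoping gives $\mathbb Ef(x^1)-V(\pi_f)=\sum_h\mathbb E_{\pi_f}\mathcal E^h(f,x^h,a^h)$, as in Jiang et al. (2017). Since $\hat v(f_t)\ge\hat v(Q_\star)$,
$$\mathrm{Sub}(\pi_t)\le\sqrt{2\Gamma/n}+\sum_h\mathbb E_{\pi_t}\mathcal E^h(f_t,x^h,a^h).\tag{3}$$

We may assume $n\ge\max(d_1,d_2L,\Gamma)$, since otherwise the claimed bound exceeds one. Each ordered pair $(s,s')$ is used with probability at least $1/n$ in one of the two step-$h$ episodes of round $\max(s,s')$. Proposition 7 therefore gives $J\le18n^2\Gamma$, and so $J+4nd_2L\le22n^2\Gamma$.

Take $\gamma=(d_1/(n^2d_2\Gamma))^{1/3}$. The bound of Proposition 8 is then at most $10Ln(d_1^2d_2\Gamma/n)^{1/3}$. Substituting into (3) proves the theorem. ∎

## 8 Conclusion and Discussion

Under contextual Bellman rank and linear embeddability, withholding the features raises the sample complexity by a factor $d_1/\epsilon$ over what experimental design achieves. No improvement in algorithms or analysis can remove this factor.

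We have not determined the dependence on $H$, or the dependence of the regret on $d_2$. Our instances also use two aspects of Assumption 3: the rank is bounded in each context rather than after averaging over contexts, and only greedy roll-in policies are constrained. The lower bounds make no claim about other notions of Bellman rank.

## A Related Work

**Structural conditions.** Bellman rank is due to Jiang et al. (2017), and Foster et al. (2021) consider context-dependent structure. Linear embeddability comes from Zhang (2022). The combination studied here was introduced by Agarwal and Zhang (2022a), which is the closest work. Agarwal and Zhang (2022b) give a model-based version. Liu et al. (2025) improve model-free estimation under completeness and obtain $\sqrt T$ regret under other structural conditions.

**Lower bounds.** Hao et al. (2021) show that large action sets obstruct learning with sparse features. For low-rank MDPs with finitely many actions, near-matching bounds of order $\epsilon^{-2}$ are known (arXiv:2612.28975). We know of no earlier lower bound above $\epsilon^{-2}$ under Assumptions 1–4. Hiding structure in a state space too large to be revisited is a familiar device (Sekhari et al., 2021; Foster et al., 2022). The task here is to do so while keeping both ranks small and the class complete.

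**Optimism and potentials.** The loss in OPR goes back to Antos et al. (2008), and Proposition 7 is a version of the concentration argument of Jin et al. (2021). Applying a potential argument at each context to all earlier policies is the idea of Xu and Zeevi (2020). Lemma 11 combines the elliptical potential (see Abbasi-Yadkori et al., 2011) with barycentric spanners (Awerbuch and Kleinberg, 2008). Proposition 8 nests two such potentials and truncates the outer one, which produces the cube root.

## B Proof of Proposition 5

**Size.** A helper with first index $i$ depends on $\theta'$ only through the liveness of cells that contain $i$. Such a local cell $\omega$ is live exactly when some slot $e=(k,\omega,l)$ has $i\in B_e$ and $\tau_e=\tau$, because $i(\omega)=j(\omega)$. Such a remote cell is live exactly when $i\in B_e$ for the listed slot $e$.

So the helper depends on $\theta'$ only through the set $\{(e,\tau_e):i\in B_e\}$, which has at most $2D$ elements. Therefore
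$$|\mathcal F_0|\le2|\mathcal I|R+|\mathcal I|^2R\,(mqDK+1)^{2D}=\exp\big(O(\ln^2(1/\rho))\big).$$

**Completeness and embedding.** At every non-terminal step-2 state, $f_{i,w}(x)=\tilde f_{i,w}(x)=1/2$, and every helper has $g(x)=3/4$. We check the four steps in turn.

*Step 1.* The backup of $f_{i,w}$ or $\tilde f_{i,w}$ is $f^1_{i_\star,w_\star}$. The backup of a helper is $\tilde f^1_{i_\star,w_\star}$. As a function of the action, every error lies in the span of four functions: the indicator of `quit`, and $1$, $\cos\iota_j$, $\sin\iota_j$ on the candidates.

*Step 2.* The value of $f_{i,w}$ at $(x,a,v)$ is $v_i$. For $i=i_\star$, its backup is thus $f^2_{i_\star,w_\star}$. For $i\ne i_\star$, its backup is the step-2 part of the helper with indices $(i,i_\star,w_\star,\theta)$. The same holds for $\tilde f_{i,w}$. The backup of a helper is the step-2 part of the same helper with $i'$ replaced by $i_\star$.

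All errors therefore vanish except on live cells, the key $w_\star$ and `stop`. A local state has at most $8$ live cells by regularity, and a remote state has $m-1$. Indicators of these actions give an embedding of dimension at most $\max(10,m+1)$.

*Step 3.* Every function equals its own backup.

*Step 4.* Every backup is $f^4_{i_\star,w_\star}$, and there is only one action.

**Realizability.** The same computations show that $f_{i_\star,w_\star}$ has zero Bellman error everywhere, so it equals $Q_\star$.

**Bellman rank.** At step 1 the roll-in policy plays no role, so the rank is at most one.

The greedy policy of a helper quits. The greedy policy of $f_{j,w}$ or $\tilde f_{j,w}$ plays $j$ and then stops, because $j$ lies in no cell. Thus every greedy policy is at a terminal state at steps 3 and 4, and those two matrices vanish.

Now fix a context and consider step 2. Columns of helpers vanish because helpers quit. Rows of helpers vanish because a helper errs only on `stop`, which is not its greedy action.

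It remains to compute the entry $A(i,j)$ for a row with candidate $i$ and a roll-in that plays $j$. It is zero if $i=i_\star$, so let $i\ne i_\star$. The greedy action of the row is the cell containing $i$ if there is one, and `stop` otherwise.

- If $i=j$, the error is $1/4$ at toll states and zero elsewhere. Hence $A(j,j)=\frac1{16}\mathbf 1\{j\text{ is active}\}$.
- If $i\ne j$, the error is $\sigma_i/4$ when $i$ is in a live cell, and zero otherwise. Given the label, $\sigma_i$ has mean zero unless $i$ is in a planted cell. In particular, $A(i,j)=0$ for inactive $j$.

Let $j\in S_p$ be active. Planted cells are live and are contained in $S_p\setminus\{j\}$. Moreover, each $i\in S_p\setminus\{j\}$ lies in a planted cell for exactly one of the four labels. If its color differs from that of $j$, this is the remote label. Otherwise $\omega$ is a root of the nonzero polynomial $i(\cdot)-j(\cdot)$, so it is either the first or the second root. Hence $A(i,j)=\frac1{16}u_iu_j\mathbf 1\{i\in S_p\}$.

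Since $u_j^2=1$, all cases are summarized by
$$A(i,j)=\frac1{16}\sum_{p=1}^d\Big(u_i\mathbf 1\{i\in S_p,\ i\ne i_\star\}\Big)\Big(u_j\mathbf 1\{j\in S_p,\ j\text{ is active}\}\Big).$$
This matrix has rank at most $d$. ∎

## C Proof of Proposition 6

We first show that the step-2 state in a new context reveals nothing about $\theta$.

**Lemma 9.** Fix a regular $\theta$ and an action $j$. After averaging over $\xi_z$, the pair $(y,\sigma)$ has the following law $P_j$, which does not depend on $\theta$. The label is toll with probability $\rho/4$, a uniform remote label with probability $\rho/4$, and a uniform local label otherwise. The signs are uniform and independent of the label.

*Proof.* The candidate $j$ is active with probability $\rho$. This event and the index $p$ depend only on the slots of color $k$ and on the coin of $j$. Conditionally on them, the slots $e_{p,k'}$ of the other colors remain independent and uniform, and $e_{p,k}$ is uniform among the slots whose block contains $j$.

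Active candidates thus produce a local label with tag $\tau$ with total probability $\frac\rho2\deg(j,\tau)/\deg(j)$. Equation (2) completes this to the uniform law. Finally, the products $u_iu_j$ for $i\ne j$ are independent uniform signs, and they are independent of all slots and coins. ∎

**A reference process.** For any $\theta$, regular or not, define the *null run* as follows. Contexts are uniform, the rewards at steps 1 and 4 are zero, and $(y,\sigma)$ is drawn afresh from $P_j$. Stopping pays $1/4$ at toll states and $1/2$ elsewhere. Keys give $v=0$, and a cell $U$ gives $v_i=\mathbf 1\{i\in U\}(\frac12-\frac{\sigma_i}4\mathbf 1\{U\text{ is live}\})$.

Run the learner in this process with uniform $\theta$. The run is independent of $(i_\star,w_\star)$. Let $\zeta=0$ if $\theta$ is not regular. Otherwise, let $\zeta$ be the first episode of the null run in which one of the following occurs:

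1. A context repeats.
2. An independent coin of bias $1/R$ lands heads.
3. The learner plays $w_\star$ at step 2 or step 3.
4. The learner reaches a toll state with $j=i_\star$.
5. The learner plays a live cell that contains $i_\star$.

We couple the real run with the null run so that they agree in all episodes before $\zeta$. Reveal $\xi_z$ only when $z$ first appears, so that Lemma 9 matches the step-2 states. Allow a nonzero step-1 reward only when the coin lands heads. Outside events 3–5, all later observations in the episode coincide by definition.

**The loss before $\zeta$.** Let $G_t=\sum_h\big(Q_\star(x^h)-Q_\star(x^h,a^h)\big)\ge0$ in episode $t$ of the real run. By telescoping, $\mathbb EG_t$ is the expected suboptimality of the policy executed in that episode.

If $t<\zeta$ and episode $t$ quits, plays a cell or reaches a toll state, then $G_t\ge1/4$. Indeed, quitting loses at least $1/2$. A cell or key followed by an action other than $w_\star$ loses $1/2$. Stopping at a toll state with $j\ne i_\star$ loses $1/4$.

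Given the past, a null episode quits or reaches a toll state with probability at least $\rho/4$. Event 5 cannot occur in such an episode. Events 1–4 have total probability at most $(t+2)/R+\rho/(4mq^3)$ in episode $t$, which is at most $\rho/16$ when $t\le\rho^{-6}+1$. For such $t$,
$$\Pr(\zeta\ge t)\ge\tfrac12\quad\Longrightarrow\quad\mathbb EG_t\ge\frac14\Big(\frac\rho8-\frac\rho{16}\Big)=\frac\rho{64}.\tag{4}$$

**Finding live cells.** The null run depends on $\theta$ only through the liveness of the cells played. We view each such play as a set of questions about individual slots. The *weight* of a question is its prior probability of a positive answer.

- A local cell asks $D$ questions of the form "is $(b_e,\tau_e)=(b,\tau)$?". Their total weight is $D/(qK)\le16\rho/q$.
- A remote cell asks one question of the form "is $b_e=b$?", with weight $1/q$.

A slot is *found* once a question about it is answered positively.

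**Lemma 10.** Let $W$ be the total weight asked up to a bounded stopping time of the null run. The expected number of slots found by then is at most $4\,\mathbb EW$.

*Proof.* Given all earlier answers, the pairs $(b_e,\tau_e)$ are independent, and each is uniform on its consistent values. Consider a slot that is not yet found and whose earlier questions have total weight at most $1/2$. At least half of its values remain. A new question therefore succeeds with probability at most twice its weight. Such questions find at most $2\,\mathbb EW$ slots in expectation. Every other found slot has received weight more than $1/2$, and there are at most $2W$ of these. ∎

Every live cell that is played lies inside $B_e$ for a found slot $e$. Each block contains $i_\star$ with probability $1/(mq)$, independently of the null run. Both parts of the proposition have $T\le\rho^{-6}$, so $T(T+2)/R\le1/20$. Together with (1), this shows that every stopping time $T'\le T$ of the null run satisfies
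$$\Pr(\zeta\le T')\le\frac1{10}+\frac{T\rho}{4mq^3}+\frac{4\,\mathbb EW}{mq}.\tag{5}$$

**Proof of (a).** Take $T'=T$. A remote state occurs with probability at most $\rho/4$ in each episode, so $\mathbb EW\le17T\rho/q$. Then (5) is at most $\frac1{10}+69c_1<\frac14$. Execute $\hat\pi$ in one additional episode, and apply (4) with $t=T+1$.

**Proof of (b).** When $m=1$, remote states have no cells. Let $n_1=\lceil c_1q^2/\rho\rceil\le2c_1q^2/\rho$. Let $T'$ be the smaller of $T$ and the episode of the $n_1$-th play of a cell. Then $W\le16n_1\rho/q$, and (5) is at most $\frac1{10}+c_1/d+128c_1<\frac14$.

If $\Pr(\zeta>T)\ge1/2$, summing (4) over $t\le T$ proves the claim. Otherwise $\Pr(T'<\zeta\le T)\ge1/4$. On that event the learner plays $n_1$ cells before $\zeta$, so its expected regret is at least $n_1/16\ge\rho T/16$. ∎

## D Proofs of concentration and decoupling results

**Proof of Proposition 7.** Fix $h$ and $f,g\in\mathcal F$. For a step-$h$ transition, put $Y=r+f(x')\in[0,2]$, $\bar Y=\mathcal T^hf(x,a)$ and $\Delta=g(x,a)-\bar Y\in[-1,1]$. Let
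$$Z=(g(x,a)-Y)^2-(\bar Y-Y)^2=\Delta^2+2\Delta(\bar Y-Y).$$
Hoeffding's lemma gives $\mathbb E[e^{-Z/4}\mid x,a]\le e^{-\Delta^2/8}\le1-\Delta^2/9$. Let $\bar\Delta^2$ be the conditional mean of $\Delta^2$ given earlier episodes. Then $\exp(\sum\bar\Delta^2/9-\sum Z/4)$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta/4$,
$$\tfrac19\sum\bar\Delta^2\le\tfrac14\big(L^h(g,f)-L^h(\mathcal T^hf,f)\big)+\Gamma$$
at all times and for all $h,f,g$.

Taking $f=Q_\star$ gives $L^h(Q_\star,Q_\star)\le L^h(g,Q_\star)+4\Gamma$ for all $g$, so $Q_\star\in\mathcal F_t$. For $g=f\in\mathcal F_t$, completeness bounds the bracket by $4\Gamma$, so $\sum\bar\Delta^2\le18\Gamma$. ∎

The next lemma needs no norm bounds on the factors of a matrix.

**Lemma 11.** Consider a matrix with $n\ge2$ columns, entries in $[-1,1]$ and rank at most $d$. Let $L=5\ln n$. There are $\ell_1,\dots,\ell_n\in[0,1]$ with $\sum_t\ell_t\le dL$ such that every row $(a_1,\dots,a_n)$ and every $t$ satisfy
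$$|a_t|\le\ell_t+\frac1n+\sqrt{\ell_t}\,\min\Big\{\sum_{s<t}\sqrt{\ell_s}\,|a_s|,\ \Big(\sum_{s<t}a_s^2\Big)^{1/2}\Big\}.$$

*Proof.* Let $d'\le\min(d,n)$ be the rank, which we may assume is positive. Choose $d'$ columns that span the largest volume. By Cramer's rule, column $t$ is a combination of these with a coefficient vector $\psi_t\in[-1,1]^{d'}$. So each row has the form $a_t=u^\top\psi_t$ with $u\in[-1,1]^{d'}$.

Put $\lambda=n^{-3}$ and
$$\Sigma_t=\lambda I+\sum_{s\le t}\psi_s\psi_s^\top,\qquad k_{st}=\psi_s^\top\Sigma_t^{-1}\psi_t,\qquad\ell_t=k_{tt}.$$
We have $\ell_t=1-\det\Sigma_{t-1}/\det\Sigma_t\le\ln(\det\Sigma_t/\det\Sigma_{t-1})$. Hence $\ell_t\le1$ and $\sum_t\ell_t\le d'\ln(1+n^4)\le dL$.

Expanding $\psi_t=\Sigma_t\Sigma_t^{-1}\psi_t$ gives
$$a_t=\ell_ta_t+\sum_{s<t}k_{st}a_s+\lambda u^\top\Sigma_t^{-1}\psi_t.$$
The last term is at most $\sqrt{\lambda d'}\le1/n$ in absolute value. For $s<t$ we have $|k_{st}|\le\sqrt{\ell_s\ell_t}$, because $\Sigma_t\succeq\Sigma_s$. We also have $\sum_{s<t}k_{st}^2\le\ell_t$. These two facts give the two terms of the minimum. ∎

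**Proof of Proposition 8.** Fix a context $x^1$, and define
$$A(t,s)=\mathbb E_{x\sim\pi_s\mid x^1}\,\mathcal E^h(f_t,x,\pi_t(x)),\qquad I_s=\sum_{t>s}\sum_{s'<t}\mathbb E_{x\sim\pi_s\mid x^1}\,\mathcal E^h(f_t,x,\pi_{s'}(x))^2.$$

First fix a state $x$. The matrix $(t,s')\mapsto\mathcal E^h(f_t,x,\pi_{s'}(x))$ has rank at most $d_2$. The second bound in Lemma 11 and Cauchy–Schwarz give
$$\sum_{t>s}|\mathcal E^h(f_t,x,\pi_t(x))|\le2d_2L+\Big(d_2L\sum_{t>s}\sum_{s'<t}\mathcal E^h(f_t,x,\pi_{s'}(x))^2\Big)^{1/2}.$$
Averaging over $x\sim\pi_s$ given $x^1$ and using Jensen's inequality, we obtain
$$\sum_{t>s}|A(t,s)|\le2d_2L+\sqrt{d_2LI_s}.\tag{6}$$

Next apply Lemma 11 to $A$, which has rank at most $d_1$. At most $d_1L/\gamma$ rounds have $\ell_t>\gamma$, and each has $|A(t,t)|\le1$. For the other rounds, use the first bound of the lemma and exchange the order of summation:
$$\sum_t|A(t,t)|\le\frac{d_1L}\gamma+2d_1L+\sqrt\gamma\sum_s\sqrt{\ell_s}\sum_{t>s}|A(t,s)|.$$
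By (6) and Cauchy–Schwarz, the last term is at most
$$\sqrt{\gamma d_1L}\,\Big(2d_2L\sum_s(4d_2L+I_s)\Big)^{1/2}.$$
Finally, average over $x^1$, using Jensen's inequality and $\mathbb E\sum_sI_s=J$. ∎

**Proof of Proposition 4.** By the Kiefer–Wolfowitz theorem, every finite set in $\mathbb R^{d_2}$ carries a distribution whose second-moment matrix $\Sigma$ satisfies $\langle w,\phi\rangle^2\le d_2\,w^\top\Sigma w$ for all $w$ and all $\phi$ in the set.

Change OPR to run one episode for each $t$ and $h$. It follows $\pi_t$ up to $x^h$, and then samples the action from this distribution for the set $\{\phi^h(x^h,\pi_f(x^h)):f\in\mathcal F\}$. With $A$ as above, Jensen's inequality and Proposition 7 give $\mathbb E_{x^1}\sum_{s<t}A(t,s)^2\le18d_2\Gamma$. The second bound of Lemma 11 then yields
$$\mathbb E_{x^1}\sum_t|A(t,t)|\le2d_1L+\sqrt{18\,n\,d_1d_2L\Gamma}.$$
Substituting into (3) proves the claim. ∎
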